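# Exact Conditions for Missing Data Imputation with Deep Generators

Claude

*Autonomous unpublished manuscript*

***Abstract*—Generative imputation fits a neural generator, together with one latent vector per sample, to the observed entries of a data matrix. We determine which missing entries such a fit pins down. For tanh or sigmoid generators of any depth whose hidden layers are at least as wide as the data, and for almost all weights and latent vectors, we give the answer for every mask. One maximum flow computation separates the entries with finitely many possible values from those with a continuum. If the underlying count holds with one sample to spare, every exact fit recovers every sample that has more observed entries than latent variables. The mask may depend on the data in any way. Under uniform missingness, recovery has an all-or-nothing transition at an explicit sample size.**

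***Index Terms*—Missing data, imputation, deep generator, nonlinear matrix completion, missing not at random**

## I. Introduction

INCOMPLETE data are common in science and industry, and deep generative models are now a standard way to fill them in [2], [3]. GANImputer [1] represents each sample as the output of a generator at a low-dimensional latent vector. Its last stage fits the generator and the latent vectors jointly to the observed entries, as in deep matrix factorization [4].

The authors of [1] ask when this procedure predicts the missing values, especially when many are missing or they are missing not at random. They give a generalization bound. That bound weights the training error by inverse observation probabilities, and its complexity term stays positive even for a perfect fit. It leaves open whether the observed entries determine the missing ones.

A natural guess is to compare the number of observations with the number of unknowns. For linear generators this guess is wrong, because observations can be dependent in ways that counting does not detect [6], [7]. A deep generator has many more unknowns, and one might expect more dependencies.

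We prove the opposite. If the hidden layers are at least as wide as the data, as they are in [1], then counting explains every dependency. This yields:

- a necessary and sufficient condition, for every mask and every missing entry, for that entry to be determined up to finitely many values;
- exact recovery when the count has one sample to spare, with no model of the missingness mechanism;
- the sharp threshold under uniform missingness.

For narrower generators we settle the masks with at most one more entry per sample than the latent dimension.

Section II reviews earlier results. Section III defines the test, Section IV states the theorems, and Section V evaluates the threshold. Section VI concludes, and the proofs are in the appendices.

## II. Related work

Singer and Cucuringu [5] connected low-rank completion with rigidity theory. Király et al. [6] reduced finite completability of an entry to a generic Jacobian rank, and we use the same reduction. Bernstein [8] characterized the completable masks in rank two. Pimentel-Alarcón et al. [7] gave conditions in any rank using one constraint per sample, and showed that further entries need not give independent constraints. The idea of passing from finite to unique completion through extra samples is theirs.

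For polynomial models, Ongie et al. [9] and Fan et al. [11] estimated sample complexity from degrees of freedom, and [10] analyzed identifiability after a tensor lifting. Xiang et al. [12] obtained approximation rates for smooth models under uniform sampling. Identifiability of deep latent models from their distributions has been proved under assumptions on the prior [13] or on the missingness mechanism [14]. To our knowledge, no earlier result characterizes the completable masks of a neural generator.

Fefferman [15] recovered tanh networks from their input-output maps by studying complex poles. Vlačić and Bölcskei [16] extended this method, and Grohs and Trödler [17] proved full rank and stable sampling results. The inputs are known in these works, whereas ours are unknown. We borrow the use of poles and combine it with Ax's theorem [18]. The differential forms in Appendix B come from Ax's proof.

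## III. Completability Test

### A. Motivation

Let $1\le d<D$ be the latent and data dimensions, called $d_z$ and $d_x$ in [1]. Fix $L\ge1$ hidden widths $w_1,\dots,w_L>d$, and put $w_0=d$ and $w_{L+1}=D$. The generator is
$$h_0=z,\qquad u_l=W_lh_{l-1}+b_l,\qquad h_l=\tanh u_l\ \ (1\le l\le L),\qquad G_\theta(z)=u_{L+1}.\tag{1}$$
Sigmoid activations give the same model after an affine change of parameters. We call the architecture *wide* if every hidden width is at least $D$. The architecture $[d,D,2D,D]$ of [1] is wide.

The data matrix $X=\Phi(\theta,Z)$ has rows $x_i=G_\theta(z_i)$, $i\in[n]$. A mask is a set $\Omega\subseteq[n]\times[D]$. We write $S_i$ for the columns observed in row $i$, and $\Phi_\Omega$ for the observed entries. An *exact fit* is a pair $(\theta',Z')$ of the same architecture with $\Phi_\Omega(\theta',Z')=\Phi_\Omega(\theta,Z)$. Exact fits are the global minimizers of the data term in Stage III of [1].

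We first remove the affine ambiguity of the latent space. The vectors $u_1(z_i)$ lie in an affine subspace of dimension $d$. After permuting neurons, this subspace is a graph over its first $d$ coordinates, which we take as the new latent variables. This leaves $X$ unchanged. We therefore assume that every generator is *normalized*: the first $d$ rows of $(W_1,b_1)$ are $(I,0)$. Normalization is almost everywhere a submersion, so our almost-everywhere statements about $X$ also hold for unnormalized parameters.

Layers $1,\dots,l$ now have $P_l=\sum_{t\le l}w_t(w_{t-1}+1)-d(d+1)$ free parameters. Put
$$H=P_L,\qquad q=w_L+1,\qquad P=H+qD.$$
The $H$ hidden parameters are shared, and each column has $q$ parameters of its own.

### B. Counting by a Flow

A row spends $d$ observations on its latent vector. Its *surplus* is $k_i=\max(|S_i|-d,0)$, and $k(\Omega)=\sum_ik_i$.

An *assignment* is a choice of sets $C_i\subseteq S_i$ with $|C_i|\le k_i$ such that each column lies in at most $q$ of them. Let $F(\Omega)$ be the maximum of $\sum_i|C_i|$. This is a maximum flow with capacity $k_i$ into row $i$, capacity 1 on each observed entry, and capacity $q$ out of each column. Hence
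$$F(\Omega)=\min_{J\subseteq[D]}\Big\{q|J|+\sum_i\min(k_i,|S_i\setminus J|)\Big\}.\tag{2}$$
The count that accounts for all the parameters is
$$k(\Omega)\ge P\quad\text{and}\quad F(\Omega)=qD.\tag{3}$$

### C. Overall Algorithm and Computational Complexity

**Algorithm 1** Completability test

1. Compute a maximum assignment $(C_i)$.
2. If $k(\Omega)<H+F(\Omega)$, reject every missing entry and stop.
3. Draw arcs $j\to i$ for $j\in C_i$ and $i\to j$ for $j\in S_i\setminus C_i$.
4. Mark every column used fewer than $q$ times, and every row or column with a directed path to such a column.
5. Accept a missing entry $(i,j)$ if $|S_i|\ge d$ and neither $i$ nor $j$ is marked. Reject it otherwise.

With augmenting paths, the cost is $O(qD(|\Omega|+n+D))$.

## IV. Theoretical Analysis

**Theorem 1.** *Let the architecture be wide. For almost every $(\theta,Z)$, the following hold for all masks $\Omega$.*

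*(a) The Jacobian of $\Phi_\Omega$ has rank*
$$r(\Omega)=\sum_i\min(|S_i|,d)+\min\{k(\Omega),\,H+F(\Omega)\}.\tag{4}$$

*(b) An entry accepted by Algorithm 1 takes finitely many values over all exact fits. The values of a rejected entry contain an interval.*

*(c) Only finitely many generators occur in exact fits if and only if (3) holds.*

The exceptional null set does not depend on the mask. If $(\theta,Z)$ has a density, the conclusions hold almost surely even when an adversary chooses the mask after seeing $X$.

The width threshold is sharp. If $w_L=D-1$, the rows of $X$ lie in a hyperplane. Then $D+1$ complete rows satisfy a determinant identity, although (4) would declare their entries independent.

Call row $i$ *spare* if $|S_i|>d$ and (3) holds after deleting that row.

**Theorem 2.** *Let the architecture be wide. For almost every $(\theta,Z)$, the following hold for all masks in which every column is observed in some spare row.*

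*(a) For each exact fit $(\theta',Z')$ there is an invertible affine map $\psi$ with $G_{\theta'}\circ\psi=G_\theta$. Whenever $|S_i|>d$, we have $z_i'=\psi(z_i)$ and hence $G_{\theta'}(z'_i)=x_i$.*

*(b) Suppose $|S_i|>d$ for all $i$. For each compact set of pairs $(\theta',Z')$ there is a constant $C$, depending also on $(\theta,Z)$, such that every $\hat X=\Phi(\theta',Z')$ from that set satisfies*
$$\|\hat X-X\|_F\le C\,\|(\hat X-X)_\Omega\|_F.$$

Part (b) bounds the imputation error by the unweighted training error, with no additive term and no observation probabilities.

**Theorem 3.** *Let the hidden widths be any integers greater than $d$. Then Theorem 1(a) holds for masks with at most $d+1$ entries per row. Theorem 2 holds for all masks if spare rows are defined using $\min(k_i,1)$ in place of $k_i$.*

For example, allocate $n=P+1$ rows cyclically to the columns. Let a row allocated to $j$ observe columns $j,\dots,j+d$ modulo $D$. Every column receives at least $q$ rows, and some column receives more. A deficit caused by deleting one row can be repaired by shifting rows along the cycle, so every row is spare. Thus $nd+P+1$ observations, one more than the number of unknowns, recover all $nD$ entries.

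**Corollary 1.** *Let the architecture be wide and $(\theta,Z)$ be as in Theorems 1 and 2. Observe entries independently with probability $p$, and let $\kappa=\mathbb E\max(\mathrm{Bin}(D,p)-d,0)$ and $0<\varepsilon<1$. Each statement below holds with probability at least $1-De^{-\varepsilon^2D/4}$.*

- *If $n\kappa\ge(1+\varepsilon)(P+D)$, every exact fit recovers every row with more than $d$ observed entries.*
- *If $n\kappa\le(1-\varepsilon)P$, every missing entry takes a continuum of values over the exact fits.*

## V. Numerical Results

For the architecture of [1], $P=4D^2+3D+(D-d)(d+1)$. Table I evaluates $n\kappa/P$ for four matrix sizes used there, with $d=5$ chosen for illustration. These are values of the formula, and no experiments were run.

TABLE I: The ratio $n\kappa/P$. The transition is at 1.

| Size taken from | $n$ | $D$ | 20% missing | 80% missing |
|---|---|---|---|---|
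| Bean | 13611 | 21 | 84 | 2.8 |
| Superconduct | 21263 | 81 | 47 | 8.8 |
| Bitcoin | 4839 | 736 | 1.3 | 0.32 |
| Group | 24016 | 2401 | 2.0 | 0.49 |

At 80% missingness the last two sizes fall below the transition. For data from model (1) in that regime, accuracy has to come from something besides the fit, such as initialization or weight decay.

## VI. Conclusions

For wide tanh and sigmoid generators, a maximum flow decides finite completability for every mask, and one sample of slack gives exact recovery. Several questions remain open. We do not decide uniqueness for masks that satisfy (3) without that slack. We also do not treat ReLU activations, characterize all masks for narrow generators, or bound the constant in Theorem 2(b). Our results describe exact fits and do not show that they can be computed efficiently.

## APPENDIX A: PROOF FOR THEOREM 1

Let $\Theta$ be the set of $\theta$ whose free entries are algebraically independent over $\mathbb Q$. Its complement is null. Write $\operatorname{td}$ for transcendence degree over $\mathbb C$.

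**Ax's theorem** ([18], Theorem 3). *If holomorphic germs $y_1,\dots,y_m$ in $z$ are $\mathbb Q$-linearly independent modulo constants, then*
$$\operatorname{td}\mathbb C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})\ge m+\operatorname{rank}(\partial y/\partial z).$$

**Lemma 1.** *For $\theta\in\Theta$, the hidden preactivations $u_v(z)$ are $\mathbb Q$-linearly independent modulo constants. The coordinates of $z,h_1(z),\dots,h_L(z)$ are algebraically independent over $\mathbb C$.*

*Proof.* Assume both claims through layer $l-1$. Suppose $\sum_{t\le l}a_t^\top u_t$ is constant, with rational vectors $a_t$. The coefficient of $h_{l-1}$ gives $a_l^\top W_l=0$. The rows of $W_l$ are $\mathbb Q$-independent, so $a_l=0$, and then all $a_t=0$.

Now apply Ax's theorem to the coordinates of $2u_1,\dots,2u_l$. They and their exponentials lie in $\mathbb C(z,h_1,\dots,h_l)$, and their Jacobian has rank $d$. So this field has transcendence degree $d+w_1+\dots+w_l$, which is the number of its generators. ∎

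Let $\Delta_l$ be a first-order change of $(W_l,b_l)$, and let $\xi_{i,0}$ be one of $z_i$. The resulting change of $u_l(z_i)$ is
$$\xi_{i,l}=\Delta_l\tilde h_{i,l-1}+W_l\Gamma_{i,l-1}\xi_{i,l-1},\tag{5}$$
where $\tilde h=(h,1)$, $\Gamma_{i,0}=I$, and $\Gamma_{i,l}=\operatorname{diag}(1-h_{i,l}^2)$ for $l\ge1$.

Jacobian minors are therefore integer polynomials in the weights, the $z_i$ and the $h_{i,l}$. We regard all of these as independent indeterminates. By Lemma 1, the points $(z,h_1(z),\dots,h_L(z))$ are Zariski dense, and so are their $n$-tuples. Thus a minor that is a nonzero polynomial is a nonzero analytic function of $Z$ for every $\theta\in\Theta$. We may consequently test minors at arbitrary real values of $h$, including values outside $[-1,1]$.

Call sets $B_i\subseteq[w_l]$ a *basis for layer $l$* if the Jacobian of $(u_l(z_i)|_{B_i})_i$, with respect to its $nd+P_l$ variables, is square and its determinant is a nonzero polynomial.

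For any $d$ units of a layer, the determinant of their derivative in $z$ is a nonzero polynomial. In layer 1 it is a minor of $W_1$. In later layers, set the hidden activations to zero and choose weights that copy the first $d$ coordinates to those units. Since $z_i$ affects only row $i$, block triangularity gives the following.

**Replacement rule.** *In a basis, a set $B_i$ of size $d$ may be replaced by any other set of size $d$.*

**Lemma 2.** *Let $(B_i)$ be a basis for layer $l\le L$, and put $w=w_l$. Suppose we are given:*

- *disjoint sets $C_i,T_i\subseteq[w_{l+1}]$ for each row, with $|T_i|=|B_i|$ and with each unit in exactly $w+1$ of the $C_i$;*
- *a map $\iota:[w_{l+1}]\to\{0,1,\dots,w\}$;*
- *a partition of the rows and the units of layer $l+1$ into blocks $Q_1,\dots,Q_s$.*

*Assume that for each row $i\in Q_a$:*

*(i) $T_i\subseteq Q_1\cup\dots\cup Q_a$ and $C_i\subseteq Q_a\cup\dots\cup Q_s$;*

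*(ii) $\iota$ maps $T_i\cap Q_a$ injectively into $B_i$, and maps $C_i\cap Q_a$ outside $B_i$.*

*Then $(C_i\cup T_i)$ is a basis for layer $l+1$.*

*Proof.* The new Jacobian is square. Fix the indeterminates of the lower Jacobian so that it is invertible. Write $\xi=(\xi_{i,l})_i$. Then $\xi|_B$ determines the whole lower perturbation, and $\|\xi\|_\infty\le c\|\xi|_B\|_\infty$ for a constant $c$.

It remains to choose $W=W_{l+1}$ and $h_i=h_{i,l}$. With $W_j$ and $\Delta_j$ now denoting matrix rows, a kernel vector satisfies
$$\Delta_j\tilde h_i+W_j\Gamma_i\xi_i=0\qquad(j\in C_i\cup T_i).\tag{6}$$
Fix vectors $g_i,g'_j\in\mathbb R^w$ whose entries are jointly algebraically independent over $\mathbb Q$. For rows $i$ and units $j$ in $Q_a$, set
$$h_{iv}=\begin{cases}\tau_ag_{iv},&v\in B_i,\\ g_{iv},&v\notin B_i,\end{cases}\qquad W_j=e_{\iota(j)}+\tau_a^{-2}g'_j.$$
Here $e_1,\dots,e_w$ are the unit vectors and $e_0=0$. We choose the positive integers $\tau_1,\tau_2,\dots$ in turn. The chosen entries remain algebraically independent, so all minors of the chosen rows of $W$ are nonzero.

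Consider all solutions of (6) with $\|\xi\|_\infty\le1$. At step $a$, assume that $\Delta_j$ is uniformly bounded for units in earlier blocks. Let $\tau=\tau_a\to\infty$, with the earlier choices fixed.

First take a unit $j\in Q_a$. Let $M_j$ be the square matrix whose rows are the $\tilde h_i$ with $j\in C_i$. By (i), these rows belong to blocks up to $Q_a$. Distinct terms of $\det M_j$ are distinct monomials in the $g_{iv}$, so none cancel. Every term of a cofactor extends to a term of the determinant whose degree in $\tau$ is at least as large. Thus $M_j$ is invertible and $\|M_j^{-1}\|=O(1)$.

For each of these rows, $W_j\Gamma_i\xi_i=O(1)$. Indeed, either $h_i$ is already fixed, or $\iota(j)\notin B_i$ and $\|\Gamma_i\|=O(\tau^2)$. Equation (6) now gives $\Delta_j=O(1)$.

Next take a row $i\in Q_a$. By (i), its equations for $j\in T_i$ give
$$W[T_i,B_i]\,(\Gamma_i\xi_i)|_{B_i}=O(\tau).$$
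By (ii), the rows of $W[T_i,B_i]$ from $Q_a$ tend to distinct unit vectors. The limiting determinant is, up to sign, a minor of earlier rows, or 1 if there are none. So the inverse is bounded. The entries of $\Gamma_i$ on $B_i$ have order $\tau^2$, and hence $\xi_i|_{B_i}=O(1/\tau)$. Fix $\tau_a$ so that these coordinates are at most $1/(2c)$ in absolute value. Later choices do not affect these estimates.

After the last step, homogeneity shows that every kernel vector has $\|\xi\|_\infty\le\frac12\|\xi\|_\infty$. So $\xi=0$ and the lower perturbation vanishes. Invertibility of the $M_j$ then gives $\Delta=0$. ∎

**Lemma 3.** *Let the architecture be wide and $1\le l\le L$. If integers $0\le m_i\le D-d$ sum to $P_l$, then layer $l$ has a basis with $|B_i|=d+m_i$.*

*Proof.* For $l=1$, run cyclically through the units $d+1,\dots,w_1$, giving the next $m_i$ units to row $i$. They are distinct because $m_i\le w_1-d$. Since $P_1=(w_1-d)(d+1)$, each unit is used $d+1$ times. Let $B_i$ consist of these units and $[d]$. The units in $[d]$ force $\xi_{i,0}=0$, and generic $z_i$ then force $\Delta_1=0$.

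To pass from $l$ to $l+1$, choose $0\le c_i\le m_i$ greedily with sum $w_{l+1}(w_l+1)$. At most one row has $0<c_i<m_i$; call it exceptional. By induction, layer $l$ has a basis with $|B_i|=d+m_i-c_i$.

Choose sets $C_i\subseteq[w_{l+1}]$ of sizes $c_i$ cyclically, so that each unit is used $w_l+1$ times. Choose $T_i\subseteq[D]\setminus C_i$ of size $|B_i|$, which is possible because $|B_i|+c_i\le D$.

Let $\iota$ inject $[D]$ into $[w_l]$ and vanish on the other units. Arrange that $\iota(T_i)=B_i$ for the exceptional row. For rows with $c_i=m_i>0$, use the replacement rule to set $B_i=\iota(T_i)$. Let $Q_1$ contain all units and the rows with $c_i>0$, and let $Q_2$ contain the other rows. Lemma 2 applies. ∎

Call a mask *tight* if every row has at least $d$ entries, $k(\Omega)=P$, and $F(\Omega)=qD$.

**Lemma 4.** *For a wide architecture, every tight mask is a basis for the output layer.*

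*Proof.* Among maximum assignments, choose one that maximizes $\sum_i i\,|C_i|$. Put $T_i=S_i\setminus C_i$, and form the digraph of Algorithm 1. Order its strongly connected components $Q_1,\dots,Q_s$ so that no arc goes to a higher index. This gives condition (i) of Lemma 2.

Each component has at most one row with $|C_i|<k_i$. Suppose it had two, $i>i'$. Reversing a simple path from $i$ to $i'$ increases $|C_i|$ by one and decreases $|C_{i'}|$ by one. All other row and column totals are preserved. This contradicts the choice of the assignment.

The numbers $k_i-|C_i|$ sum to $H$. Lemma 3 therefore gives a basis for layer $L$ with $|B_i|=|T_i|$.

On each component separately, let $\iota$ inject its columns into $[w_L]$. If the component has a row with $|C_i|<k_i$, choose this injection so that (ii) holds for that row. This is possible because $w_L\ge D\ge|B_i|+|C_i|$. Every other row $i\in Q_a$ has $|B_i|=d$. Replace its $B_i$ by a $d$-set that contains $\iota(T_i\cap Q_a)$ and avoids $\iota(C_i\cap Q_a)$. Lemma 2 finishes the proof. ∎

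*Proof of (a).* The rank is at most $|\Omega|$. Given $J\subseteq[D]$, delete the Jacobian columns of the hidden parameters and of the output parameters of $J$. This lowers the rank by at most $H+q|J|$. The remaining block of row $i$ has rank at most
$$\min(|S_i|,\,d+|S_i\setminus J|)=\min(|S_i|,d)+\min(k_i,|S_i\setminus J|).$$
Minimizing over $J$ and using (2), the rank is at most $r(\Omega)$.

Conversely, take a maximum assignment and integers $0\le m_i\le k_i-|C_i|$ with sum $\min\{H,k(\Omega)-F(\Omega)\}$. In row $i$, keep $\min(|S_i|,d)+|C_i|+m_i$ entries, including $C_i$. This submask has $r(\Omega)$ entries.

Extend it to a tight mask as follows. Fill short rows up to $d$ entries. For each unused unit of column capacity, add a row of $d+1$ entries containing that column. Then add rows of $d+1$ entries until the surplus is $P$. By Lemma 4, the kept entries have independent gradients almost everywhere. There are finitely many masks, so (a) follows.

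*Proof of (b) and (c).* Our maps are analytic and definable in the real exponential field, which is o-minimal [19]. We use the dimension theory of definable sets [20, Ch. 4]. Let $f=\Phi_\Omega$ have generic rank $r$, and let $g$ be another such map.

Suppose $(f,g)$ has generic rank $r$. Its image has dimension $r$, so the values of $f$ over which $g$ takes infinitely many values form a set of dimension less than $r$. The preimage of that set is definable and has empty interior, so it is null.

Suppose instead that $(f,g)$ has larger generic rank. At almost every point, the constant rank theorem gives a curve in the fiber of $f$ along which $g$ varies.

For (c), take $g=\theta$. The generic rank of $(f,g)$ is $P+\sum_i\min(|S_i|,d)$. This equals $r(\Omega)$ exactly when (3) holds.

For (b), take $g=x_{ij}$. By (4), adding $(i,j)$ preserves the rank exactly when $|S_i|\ge d$, $k(\Omega)\ge H+F(\Omega)$, and $F$ does not increase. When $|S_i|\ge d$, the new entry adds one unit of capacity into row $i$ and an arc $i\to j$. An augmenting path then exists exactly when $i$ or $j$ is marked. ∎

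## APPENDIX B: PROOF FOR THEOREM 2

The three lemmas below need only hidden widths greater than $d$. For a set $S$ of $d+1$ columns, write $G_S$ for those outputs of $G_\theta$. Let $\nu(z)$ be the vector of signed $d\times d$ minors of $\partial_zG_S$, so that $\nu^\top\partial_zG_S=0$. Put $\ell_S(z)=\nu^\top\partial_\theta G_S$.

**Lemma 5.** *For $\theta\in\Theta$, the map $G_S$ has generic rank $d$. The functionals $\ell_S(z)$, $z\in\mathbb R^d$, span all linear functionals of the hidden parameters and the output parameters of $S$.*

*Proof.* The network $G_S$ is wide. Its mask of $H+q(d+1)$ complete rows is tight, so by Lemma 4 its Jacobian is invertible at some $Z$. In particular, $\partial_zG_S(z_i)$ has rank $d$. A parameter direction annihilated by every $\ell_S(z_i)$ can be compensated by changing the $z_i$. It gives a kernel vector and must vanish. ∎

**Lemma 6.** *Let $\theta,\theta'\in\Theta$ and $|S|=d+1$. Suppose $G'_S\circ\psi=G_S$ for an analytic diffeomorphism $\psi$ between connected open sets, where $G'=G_{\theta'}$. Then $\psi$ is affine and is determined by $(\theta,\theta')$, independently of $S$. If $\theta'=\theta$, it is the identity.*

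*Proof.* We work with germs at a point. Let $N$ be the number of hidden neurons. Let $u_v,h_v$ be the preactivations and activations of $G$, and let $u'_v,h'_v$ be those of $G'$ composed with $\psi$. By Lemma 1, the rational spans of the $u_v$ and of the $u_v'$, modulo constants, both have dimension $N$. Let $\rho$ be the dimension of their intersection.

*Step 1: $\rho=N$.* Choose a basis $\lambda_t=\sum_vm_{tv}u_v$ of the intersection. Scale it so that each $\lambda_t$ is an integer combination of the $u_v$ and, up to a constant, of the $u'_v$. Put
$$K=\mathbb C(z,h),\qquad K'=\mathbb C(\psi,h'),\qquad K_0=\mathbb C(G_S,\lambda_t,e^{2\lambda_t}:t\le\rho)\subseteq K\cap K'.$$
Ax's theorem and subadditivity of transcendence degree over $K_0$ give
$$2N-\rho+d\le\operatorname{td}KK'\le2(d+N)-\operatorname{td}K_0.$$
Hence $\operatorname{td}K_0\le d+\rho$.

By Lemma 1, $K$ is a rational function field in $(z,h)$. Let $\mathrm d$ be its formal differential, and set
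$$\omega_v=\frac{\mathrm dh_v}{1-h_v^2}-\mathrm du_v.$$
By triangularity, the $\mathrm dz_a$ and $\omega_v$ form a basis of the differentials over $K$. In this basis the chain rule reads
$$\mathrm dG_S=\partial_zG_S\,\mathrm dz+\sum_v\partial_{b_v}G_S\,\omega_v.\tag{7}$$
The coefficients are the usual network derivatives, including those for the $d$ normalized biases.

The $K$-span $E$ of $\mathrm dK_0$ has dimension at most $d+\rho$. By (7) and Lemma 5, it projects onto the span of the $\mathrm dz_a$. It also contains the $\rho$ independent forms
$$\sum_vm_{tv}\omega_v=\frac{\mathrm de^{2\lambda_t}}{2e^{2\lambda_t}}-\mathrm d\lambda_t.$$
These forms therefore span $E\cap\operatorname{span}(\omega_v)$. That intersection contains $\nu^\top\mathrm dG_S=\sum_v(\nu^\top\partial_{b_v}G_S)\,\omega_v$.

If $\rho<N$, choose a nonzero $\beta\in\mathbb Q^N$ orthogonal to all the vectors $(m_{tv})_v$. Then $\sum_v\beta_v\nu^\top\partial_{b_v}G_S=0$, and by analyticity this holds on $\mathbb R^d$.

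Let $a\in\mathbb Q^d$ consist of the entries of $\beta$ at the $d$ normalized neurons. Moving $b_1$ in the direction $W_1a$ is equivalent to translating $z$, so its effect is annihilated by $\nu$. The bias direction $\beta-(W_1a,0,\dots,0)$ respects the normalization and is annihilated by every $\ell_S(z)$. By Lemma 5 it is zero. Thus entry $d+1$ of $W_1a$ is rational. Since $\theta\in\Theta$, this forces $a=0$ and then $\beta=0$, a contradiction.

*Step 2: matching the neurons.* We now have $u'=Ru+c$ with $R\in GL_N(\mathbb Q)$ and $c\in\mathbb R^N$. Any output in $S$ gives an identity
$$\alpha_0+\sum_{v\in\text{layer }l}\alpha_v\tanh u_v=\alpha'_0+\sum_{v\in\text{layer }l}\alpha'_v\tanh\big((Ru+c)_v\big)\tag{8}$$
with $l=L$ and with all coefficients in the sums nonzero.

Let $m$ be a common denominator of the entries of $R$. Both sides of (8) are rational in the functions $e^{2u_v/m}$, which are algebraically independent. So (8) holds with $u$ ranging freely over $\mathbb C^N$.

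Each term has poles on a family of parallel hyperplanes. Different terms on the same side have different directions, so no poles cancel. Comparing the two sides pairs the neurons of layer $l$ so that $(Ru+c)_v=\gamma u_{v'}+c_v$, where $y\mapsto\gamma y+c_v$ maps $\mathrm i\pi(\mathbb Z+\frac12)$ onto itself. As $\gamma$ and $c_v$ are real, $\gamma=\pm1$ and $c_v=0$.

If $l>1$, the equation $u'_v=\pm u_{v'}$ is an identity of the form (8) for layer $l-1$. Descending, we obtain $u'_1=\Pi u_1$ for the whole first layer, where $\Pi$ is a signed permutation. The first $d$ coordinates show that $\psi$ is affine and is determined by $\Pi$ and $\theta$.

*Step 3: uniqueness.* The matrix $\Pi$ maps $V_\theta=\{W_1z+b_1:z\in\mathbb R^d\}$ onto $V_{\theta'}$. It suffices to show that a signed permutation preserving $V_\theta$ is the identity. Preserving $V_\theta$ is a polynomial condition on $\theta$ over $\mathbb Q$. If it holds at $\theta\in\Theta$, it holds for every affine graph over the first $d$ coordinates. Since $w_1>d$, each point is the intersection of the graphs containing it, so each point is fixed. ∎

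**Lemma 7.** *Let $f,g:\mathbb R^m\to\mathbb R^M$ be analytic, with $f$ of generic rank $m$, and let $\mathcal N\subset\mathbb R^m$ be null. For almost every $a$, the set $g^{-1}(f(a))$ is countable and avoids $\mathcal N$. For each $a'$ in this set, there is a local analytic diffeomorphism $\psi$ with $\psi(a)=a'$ and $g\circ\psi=f$.*

*Proof.* Choose $m$ coordinates $T$ such that $f_T$ has generic rank $m$. The set $g_T(\mathcal N)$ is null, and by Sard's theorem so is the set of critical values of $g_T$. Discard their preimages under $f_T$ and the critical points of $f_T$. All of these are null.

Cover the regular points of $f_T$ and of $g_T$ by countably many open sets on which these maps are diffeomorphisms. This gives countably many analytic branches $\psi=g_T^{-1}\circ f_T$ with connected domains, and they contain all remaining pairs $(a,a')$. On each branch, $g\circ\psi-f$ vanishes identically or only on a null set. Discard those null sets too. ∎

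*Proof of (a).* Fix a spare row $i$. Remove it and all rows with fewer than $d$ entries. By (4), the observation map of the remaining rows has full column rank almost everywhere. Apply Lemma 7 with both $f$ and $g$ equal to this map, and with $\mathcal N=\{\theta'\notin\Theta\}$. For almost all values of the remaining variables, only countably many $\theta'$ fit those rows, and they all lie in $\Theta$. This countable set does not depend on $z_i$.

For each such $\theta'$ and each $S\subseteq S_i$ of size $d+1$, apply Lemma 7 to $G_S$ and $G'_S$. For almost every $z_i$, a generator that also fits row $i$ satisfies $G'_S\circ\psi=G_S$ locally. By Lemma 6, $\psi$ is affine and depends only on $(\theta,\theta')$. The identity extends to $\mathbb R^d$ by analyticity.

The set of $(\theta,Z)$ where this conclusion fails is a projection of a Borel set, hence measurable, and it is null by Fubini's theorem. The spare rows cover all columns, so $G_{\theta'}\circ\psi=G_\theta$.

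Now let $i$ be any row with $|S_i|>d$, and take $S\subseteq S_i$ of size $d+1$. We have $G_S(\psi^{-1}z'_i)=G_S(z_i)$. Lemmas 7 and 6 with $\theta'=\theta$ show that almost every $z_i$ is the only preimage of $G_S(z_i)$. Hence $z'_i=\psi(z_i)$.

*Proof of (b).* Apply Lemma 7 to $f=g=\Phi_\Omega$, with $\mathcal N$ the set where this map is not an immersion. For almost every $(\theta,Z)$, it is an immersion at every exact fit, and by (a) every exact fit has output $X$. The inequality therefore holds, with some constant, on an open neighborhood of each exact fit. Finitely many such neighborhoods cover the exact fits in the compact set. On the rest of that set, the training error is bounded below and $\|\hat X-X\|_F$ is bounded above. ∎

## APPENDIX C: PROOFS FOR THEOREM 3 AND COROLLARY 1

*Proof of Theorem 3.* The upper bound in (4) did not use the widths. The reduction to tight masks preserves the condition $|S_i|\le d+1$, so consider such a tight mask.

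Eliminate the latent variables from the linearized equations. A row with $d$ entries leaves no equation. Each of the $P$ other rows leaves the equation $\ell_{S_i}(z_i)\,\delta\theta=0$. The determinant of this system is multilinear in the $\ell_{S_i}(z_i)$. If it vanished for all $Z$, it would vanish for all choices from the spans described in Lemma 5.

Take a maximum assignment. Give the $q$ rows assigned to each column the $q$ coordinate functionals of that column. Give the other $H$ rows the hidden coordinate functionals. The resulting determinant is $\pm1$, which proves (4).

If a mask satisfies (3) with $\min(k_i,1)$ in place of $k_i$, trim each longer row to $d+1$ entries, keeping its assigned column if it has one. The trimmed mask satisfies (3). So the observation map of the rows with at least $d$ entries has full column rank almost everywhere. This is the only consequence of wideness used in Appendix B. ∎

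*Proof of Corollary 1.* Let row $i$ send $k_i/|S_i|$ units of flow to each observed column, and let $y_j$ be the total at column $j$. Scaling down the flow into overloaded columns gives
$$k(\Omega)=\sum_jy_j,\qquad F(\Omega)\ge\sum_j\min(y_j,q).$$
Each $y_j$ is a sum of independent variables in $[0,1]$ with mean $n\kappa/D$, and $P/D\ge q>D$.

In the first case, Chernoff's inequality and a union bound give $y_j\ge P/D+1$ for all $j$, with the stated probability. Then (3) survives the deletion of any row. Every column is observed in a row of positive surplus, so Theorem 2 applies.

In the second case, the same bounds give $y_j<P/D=q+H/D$ for all $j$. Hence $F(\Omega)>k(\Omega)-H$, and Algorithm 1 rejects every missing entry. ∎
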